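\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Convergence Proof for Model-Splitting Federated Learning with Dynamic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model splitting lets a client in federated learning (FL) upload a random share of its model in place of the model itself. Wang, Cao, Jin and Chow proposed such a scheme (MSP-FL) and a version with dynamic quantization (MSPDQ-FL). Their main result bounds the optimality gap under non-i.i.d.\ data and partial participation. We give a short, self-contained proof of this bound for both schemes at once. It follows a single quantity, the mean squared distance of a random client from the optimum, and treats splitting and quantization by a single identity. The mixing constant, left unspecified in the original statement, is made explicit. We also show that in MSPDQ-FL either this constant or the communication schedule must depend on the training horizon, unless the schedule is lengthened.
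\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model by averaging the results of local stochastic gradient descent (SGD), so that raw data stay with the clients \cite{fedavg}. The uploaded models can still reveal information about those data, and sending them repeatedly consumes bandwidth.

Each difficulty has a remedy in the consensus literature. State decomposition \cite{decomp} hides a value by dividing it into a public and a private part. Adaptive quantization \cite{doan} shrinks the range of the quantizer over time, so that a fixed number of bits gives a vanishing error. Wang, Cao, Jin and Chow \cite{src} brought the first idea to FL as MSP-FL, and combined the two as MSPDQ-FL. Their main result, \cite[Theorem 3]{src}, bounds the optimality gap of MSPDQ-FL by a multiple of $1/t$. Its unquantized counterpart is \cite[Theorem 2]{src}.

The proof in \cite{src}, the only one we know of, extends the analysis of FedAvg by Li \emph{et al.} \cite{li}. As in \cite{stich}, that analysis follows a virtual average of the local models. The technique was sharpened in \cite{qu}, and similar auxiliary sequences appear in recent work on quantized training \cite{roth}. In \cite{src}, SGD, sampling, splitting and quantization each have their own sequence, and consecutive sequences are compared. This takes eleven lemmas, five of which are quoted from other papers.

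We average the squared distances instead of the models. Sampling and averaging can then only decrease the quantity of interest, and no chain of virtual sequences is needed. Our contributions are the following.
\begin{itemize}
\item We replace the imported FedAvg analysis by two uses of convexity. Comparing each loss with its value at the start of a cycle is an idea from incremental subgradient methods \cite{nb}. That strong convexity can be used client by client is also known; see, e.g., the discussion in \cite{dai}.
\item We obtain the entire aggregation error from one telescoping identity. It also covers two effects of unequal weights that \cite{src} omits, namely a bias and the propagation of earlier quantization errors.
\item We clarify two points of the statement. The bandwidth condition is printed in \cite{src} with the inequality reversed. Moreover, the geometric mixing estimate that defines the constants can hold for MSPDQ-FL only on a finite horizon, and the version of the theorem with horizon-free constants is false.
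\end{itemize}

\textit{Organization:} Section II describes the two schemes, and Section III states the theorem. Section IV examines its constant, and Section V closes the paper. The Appendix contains the proof of the theorem.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. We put $\mb\Pi=\mb I-\frac1M\mb1\mb1^\top$ on $\mathbb R^M$ and $\mb J=\frac1{2M}\mb1\mb1^\top$ on $\mathbb R^{2M}$.

\section{Preliminaries}
We recall the setting of the convergence theorems of \cite{src}, in which each client has one invisible submodel.

\subsection{System Model}
The objective is $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^d$, where $(p_i)$ is a probability vector. Its minimizer is $\w^*$ and its minimum is $F^*$. Put $\Gamma=F^*-\sum_ip_i\min F_i\ge0$.

In a learning round, client $i$ starts from the global model $\w$ and takes $E$ steps $\w^i\leftarrow\w^i-\eta\mb g^i$. Given the past, the stochastic gradients $\mb g^i$ are independent with means $\nabla F_i(\w^i)$. As usual, we imagine that all $N$ clients train. The server draws $i_1,\dots,i_M$, with $M\ge2$, independently from $(p_i)$ and independently of the training. Only these clients take part in the aggregation.

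\begin{assumption}
Each $F_i$ is $\mu$-strongly convex and $L$-smooth. At every step, $\E\|\mb g^i-\nabla F_i(\w^i)\|^2\le\sigma_i$ and $\E\|\mb g^i\|^2\le G$.
\end{assumption}

\begin{assumption}
After local training, $\|\w^i\|\le W$ for every $i$. (In \cite{src}, $W>0$ is written $\|\w_{\max}\|$.)
\end{assumption}

The learning rates are
\[
\eta_t=\frac{2}{\mu(\vartheta+t)},\qquad \vartheta=\max\Big\{\frac{8L}{\mu},E\Big\}-1,\qquad t\le T.
\]
Two clocks occur in \cite{src}, and we cover both. In its main text, all steps of round $t\ge1$ use $\eta_t$, and $\overline\w_t$ is the resulting global model. In its appendices, the step from time $t\ge0$ to $t+1$ uses $\eta_t$, and $\overline\w_t=\sum_ip_i\w^i$ at time $t$. In both cases $\eta_tL\le1$. Since $\vartheta\ge E-1$, the rates within one round differ by a factor of at most $2$.

\subsection{Model Splitting and Dynamic Quantization}
The aggregation that follows a step of rate $\eta_t$ has $K=K_t$ communication rounds. The visible submodels, the invisible submodels and the uploads are the rows of $\mb X[k],\mb Y[k],\mb Q[k]\in\mathbb R^{M\times d}$. They evolve by
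\begin{equation}\label{dyn}
\begin{aligned}
\mb X[k+1]&=\mb X[k]-\epsilon\mb\Pi\mb Q[k]+\mb A[k](\mb Y[k]-\mb X[k]),\\
\mb Y[k+1]&=\mb Y[k]+\mb A[k](\mb X[k]-\mb Y[k]),
\end{aligned}
\end{equation}
where $\mb A[k]=\mathrm{diag}(a_{i_1}[k],\dots,a_{i_M}[k])$. The new global model $\w^+$ is the average of the rows of $\mb Q[K]$. The matrix $\mb U$ of \cite{src} is $\mb I-\epsilon\mb\Pi$, with $\lambda_{2,\mb U}=\lambda_{\min,\mb U}=1-\epsilon$. The parameter conditions of \cite{src} therefore amount to
\begin{equation}\label{range}
0<\epsilon<1,\qquad 0<a_i[k]<\frac{1-\epsilon}{2-\epsilon}.
\end{equation}

The $j$-th rows are initialized by
\begin{equation}\label{init}
\mb x_j[0]=\w^{i_{s(j)}}+\bm\xi_j,\qquad \mb y_j[0]=2\w^{i_j}-\mb x_j[0].
\end{equation}
In MSP-FL, $s(j)=j$. In MSPDQ-FL, the server picks one participant, without regard to the model values, and all participants copy its visible submodel. Hence $\mb\Pi\mb X[0]=\mb0$ in that scheme. The visible submodel is drawn uniformly between $\varepsilon$ and $2-\varepsilon$ times the local model, where $\varepsilon\in[0,1)$. We use only that, given everything before the draw, $\bm\xi_j$ has mean zero and mean square at most $W^2$.

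In MSP-FL, $\mb Q[k]=\mb X[k]$. In MSPDQ-FL, $a_i[k]=\gamma_i/(k+1)$ and $\mb Q[0]=\mb X[0]$. Define
\begin{gather*}
\hat a_k=\max_ja_{i_j}[k],\qquad \omega_k=\max_{m\le k}\|\mb X[m]-\mb Y[m]\|,\\
\pi_k=8(1+\epsilon+\omega_k)/\epsilon .
\end{gather*}
An interval of length $\pi_k\hat a_k$ is centered at each entry of $\mb Q[k]$. It carries $l$ equally spaced points, including its ends, which takes $B=\lceil\log_2l\rceil$ bits. Each entry of $\mb X[k+1]$ is rounded to one of the two neighboring points, independently and without bias. The result is $\mb Q[k+1]$. Let $\tilde\pi$ be the supremum of $\pi_k$ over all rounds and outcomes.

\begin{assumption}
In MSPDQ-FL, $l-1\ge\sqrt{Md}\,\tilde\pi$.
\end{assumption}

\begin{remark}
This is the inequality used in the proof of \cite[Lemma 10]{src}, where $l$ is identified with $2^B$. It agrees with \cite[Assumption 2]{doan}, from which it is adapted. The reversed inequality printed in \cite[Assumption 3]{src} allows $l=2$, for which the algorithm can be undefined. Indeed, if $\mb X[0]=\mb Y[0]$, then every entry of $\mb X[2]-\mb Q[1]$ has modulus at least $\pi_0\hat a_0/2=\pi_1\hat a_1$, and is out of range. We use Assumption 3 only to keep the inputs in range. Our theorem thus holds for every $l$ for which the algorithm is defined.
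\end{remark}

\section{Convergence of MSP-FL and MSPDQ-FL}
Without quantization, \eqref{dyn} has the transition matrices
\[
\mb P[k]=\begin{bmatrix}\mb I-\epsilon\mb\Pi-\mb A[k]&\mb A[k]\\ \mb A[k]&\mb I-\mb A[k]\end{bmatrix}.
\]
Put $\mb\Phi_K=\mb P[K-1]\cdots\mb P[0]$. Let $\rho_t$ be the largest value of $\|\mb\Phi_{K_t}-\mb J\|_2$ over all samples of clients. The mixing constant is
\[
C_0=\max_{t\le T}\rho_t/\eta_t .
\]

\begin{theorem}\label{main}
Let \eqref{range} and Assumptions 1--3 hold. For MSP-FL put $D_3=0$. For MSPDQ-FL, let $K_t\ge1/\eta_t$ and put $D_3=\frac{d\gamma_{\max}^2\tilde\pi^2}{4M(2^B-1)^2}$. Take any $C\ge\kappa C_0$, where
\[
\kappa=\frac{\sqrt M\,(W+\|\w^*\|)+2\sqrt{D_3}/\epsilon}{W},
\]
and put
\begin{align*}
D_2={}&\frac{2\epsilon^2-4\epsilon+8}{3}C^2W^2+\sum_ip_i^2\sigma_i+6L\Gamma\\
&+8(E-1)^2G+\frac4ME^2G .
\end{align*}
Then, with $V_0=\E\|\overline\w_0-\w^*\|^2$, every $t\le T$ satisfies
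\begin{multline}\label{bound}
\E F(\overline\w_t)-F^*\\
\le\frac{8L}{\mu(\vartheta+t)}\Big(\frac{2(D_2+D_3)}{\mu}+\frac{8L+\mu E}{2}V_0\Big).
\end{multline}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Theorem \ref{main} yields Theorems 2 and 3 of \cite{src}. There the constant is specified only through \cite[Lemma 7]{src}, which asserts that for some $C'>0$ and $\lambda\in(0,1)$,
\begin{equation}\label{geo}
\big|[\mb\Phi_K-\mb J]_{ij}\big|\le C'\lambda^K\quad\text{for all }i,j,K.
\end{equation}
The schedule is $K_t=\lceil\log_\lambda\eta_t\rceil$ for MSP-FL (read as $0$ if negative), and
\begin{equation}\label{sched}
K_t=\max\{\lceil\log_\lambda\eta_t\rceil,\lceil1/\eta_t\rceil\}
\end{equation}
for MSPDQ-FL. If \eqref{geo} holds merely for the values $K=K_t$, then $\rho_t\le2MC'\eta_t$. Hence \eqref{bound} holds with the same $\lambda$, the same $K_t$ and $C=2M\kappa C'$. This $C$ is again a valid constant in \eqref{geo}.
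\end{remark}

The next result shows what the mixing constant is in each scheme. It is not used in the proof of Theorem \ref{main}.

\begin{proposition}\label{mix}
1) In MSP-FL, suppose that all weights are at least $\underline a>0$. Then $K_t=\lceil\log_\lambda\eta_t\rceil$ gives $C_0\le1$ for every $T$ and every $\lambda\in[1-\epsilon\underline a,1)$.

2) In MSPDQ-FL, with $\theta=2\gamma_{\max}<1$,
\begin{equation}\label{poly}
(1-\theta)K_t^{-\theta}\le\rho_t\le(K_t+1)^{-\epsilon\gamma_{\min}} .
\end{equation}
Thus $C_0\le1$ for every $T$ if $K_t\ge\eta_t^{-1/(\epsilon\gamma_{\min})}$. For a given $T$, the schedule \eqref{sched} meets this condition whenever $\lambda$ is close enough to $1$.
\end{proposition}

\begin{proof}
For $K\ge1$, $\mb\Phi_K-\mb J$ is the product of the matrices $\mb P[k]-\mb J$. By Lemma \ref{gap}, its spectral norm is at most $\prod_{k<K}(1-\epsilon\min_ia_i[k])$. This proves 1). It also proves the upper bound in \eqref{poly}, because $1-c/n\le e^{-c/n}\le(n/(n+1))^c$ for $c>0$. The lower bound follows from \eqref{v0} and \eqref{grow} with $k=K$. Finally, as $\lambda\to1$ in \eqref{sched}, $K_t\to\infty$ whenever $\eta_t<1$. When $\eta_t\ge1$, the condition is automatic.
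\end{proof}

\section{Discussion}
We consider a case in which the factor $2M\kappa$ can be dropped, and then show that the dependence on the horizon is unavoidable.

\subsection{Equal weights}
Suppose that all clients use the same weights $a[k]$, which is the tuning suggested in \cite{src}. Put $\varrho_t=\prod_{k<K_t}(1-2a[k])$. In the Appendix we then have $\mb P[k]\mb u=(1-2a[k])\mb u$, and \eqref{id} becomes
\begin{equation}\label{equal}
\w^+-\mb r=\varrho_t(\overline{\mb x}[0]-\mb r)+(\overline{\mb q}[K]-\overline{\mb x}[K]).
\end{equation}
Here bars denote row averages, and $\mb r$ is the average of the selected local models.

In MSPDQ-FL, let the copied participant be chosen uniformly. In both schemes, \eqref{equal} then has mean zero given the selected local models. By \eqref{qvar}, its mean square is at most $2\varrho_t^2W^2+4\eta_t^2D_3$.

The last diagonal entry of $\mb\Phi_{K_t}-\mb J$ is $\varrho_t/(2M)+(1-1/M)\psi$, where $\psi$ is the last diagonal entry of the product of the blocks \eqref{block}. These blocks have nonnegative entries, so $\psi\ge\prod_k(1-a[k])\ge\varrho_t$. Hence \eqref{geo} gives $\varrho_t\le2C'\eta_t$. Lemma \ref{agg}, and with it \eqref{bound}, therefore holds with $C=C'$ itself.

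\subsection{Dependence on the horizon}
By \eqref{poly}, no pair $(C',\lambda)$ satisfies \eqref{geo} for all $K$ in MSPDQ-FL. No other argument can give \eqref{bound} under \eqref{sched} with both $C$ and $\lambda$ independent of $T$, as the following example shows.

Take $N=M=2$, $p_i=1/2$, $d=E=1$, $F_1(w)=(w-1)^2/2$ and $F_2(w)=(w+1)^2/2$, with exact gradients. Let $\epsilon=1/2$, $\gamma_i=1/8$ and $w_0=1/2$. Let the server copy client 1 whenever it is selected. The local models are $(1-\eta_t)w_{t-1}\pm\eta_t$, so \eqref{equal} gives
\[
\E w_t=(1-\eta_t)\E w_{t-1}+\eta_t\varrho_t/2 .
\]
As $\varrho_t$ is nonincreasing, induction gives $\E w_t\ge\varrho_t/2$. Also $\varrho_t\ge\frac34K_t^{-1/4}$ by \eqref{grow}, and $K_t=O(t)$ for fixed $\lambda$. Consequently
\[
\E F(w_t)-F^*\ge\varrho_t^2/8=\Omega(t^{-1/2}),
\]
whatever the values of $\varepsilon$ and $l$.

Without splitting noise and rounding, all models lie in $[-1,1]$ and all submodels in $[-3,3]$. For any given $T$, taking $\varepsilon$ close to $1$ and $l$ large keeps them all in $[-4,4]$. Assumptions 1--3 then hold with $G$, $W$, $\tilde\pi$ and $D_3$ bounded independently of $T$. So \eqref{bound} forces $C\to\infty$ as $T\to\infty$.

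\section{Conclusion}
The convergence bounds for MSP-FL and MSPDQ-FL follow from one recursion for the mean squared distance of a random client from the optimum. For MSP-FL with weights bounded below, $O(\log t)$ communication rounds per aggregation give the rate $O(1/t)$. For MSPDQ-FL, polynomially many rounds suffice, whereas linearly many need not. The privacy results of \cite{src} are outside the scope of this paper.

\appendix[Proof of Theorem \ref{main}]

\subsection{Notations}
At any moment of the training, let
\[
V=\sum_ip_i\,\E\|\w^i-\w^*\|^2 .
\]
Fix a round with initial global model $\w$, and let $\eta$ be any rate used in it. By Minkowski's inequality, after $n$ local steps,
\begin{equation}\label{drift}
\E\|\w^i-\w\|^2\le4n^2\eta^2G .
\end{equation}
After the last step, put $\mb r=\frac1M\sum_j\w^{i_j}$. Let $\mb\Delta[k]=\mb Q[k]-\mb X[k]$, and let $\mb Z[k]$ be $\mb X[k]$ stacked above $\mb Y[k]$. Then \eqref{dyn} reads
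\begin{equation}\label{stack}
\mb Z[k+1]=\mb P[k]\mb Z[k]-\begin{bmatrix}\epsilon\mb\Pi\mb\Delta[k]\\ \mb0\end{bmatrix}.
\end{equation}
Define vectors backward in time by
\[
\mb v_K=\mb u:=\frac1{2M}\begin{bmatrix}\mb1\\-\mb1\end{bmatrix},\qquad \mb v_k=\mb P[k]\mb v_{k+1},
\]
and put $\mb h_k=[\,\epsilon\mb\Pi\ \ \mb0\,]\,\mb v_{k+1}$. Each $\mb P[k]$ is symmetric and fixes $\mb1$, and $\mb J\mb u=\mb0$. Hence $\mb v_0=(\mb\Phi_K-\mb J)^\top\mb u$, and
\begin{equation}\label{v0}
\mb1^\top\mb v_0=0,\qquad \|\mb v_0\|^2\le\rho_t^2\|\mb u\|^2=\frac{\rho_t^2}{2M}.
\end{equation}

\subsection{Supporting Lemmas}
Lemmas \ref{sgd} and \ref{agg} give the recursion for $V$. Lemmas \ref{gap}--\ref{back} are needed in this proof only when the uploads are quantized.

\begin{lemma}[Local step]\label{sgd}
Consider a step of rate $\eta$. Let $V'=\E\|\mb r-\w^*\|^2$ if it is the last step of its round, and let $V'$ be the new value of $V$ otherwise. Then $V'\le(1-\mu\eta)V+\eta^2D_2$.
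\end{lemma}

\begin{proof}
Strong convexity at $\w^i$ and convexity at $\w$ give
\begin{align*}
\langle\nabla F_i(\w^i),\w^i-\w^*\rangle\ge{}&\tfrac\mu2\|\w^i-\w^*\|^2+F_i(\w)-F_i(\w^*)\\
&+\langle\nabla F_i(\w),\w^i-\w\rangle .
\end{align*}
With weights $p_i$, the function values sum to $F(\w)-F^*\ge0$. Assumption 1 at the first step gives $\E\|\nabla F_i(\w)\|^2\le G$. By \eqref{drift}, the last term thus has expectation at least $-2(E-1)\eta G$. Expanding the square, we obtain
\[
\sum_ip_i\E\|\w^i-\eta\mb g^i-\w^*\|^2\le(1-\mu\eta)V+(4E-3)\eta^2G .
\]
The left side is at least $V'$. For the last step, this holds because $\|\cdot\|^2$ is convex and each $i_j$ has law $(p_i)$. If $E\ge2$, then $4E-3\le8(E-1)^2$, and the lemma follows.

If $E=1$, then $\mb r$ is $\w-\eta\nabla F(\w)$ plus a conditionally centered error. Its mean square is at most $\eta^2(\sum_ip_i^2\sigma_i+G/M)\le\eta^2D_2$, the two terms coming from the gradients and from the sampling. Moreover, $\|\w-\eta\nabla F(\w)-\w^*\|^2\le(1-\mu\eta)\|\w-\w^*\|^2$, by strong convexity, $\|\nabla F\|^2\le2L(F-F^*)$ and $\eta L\le1$.
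\end{proof}

\begin{lemma}[Spectrum]\label{gap}
$\mb0\preceq\mb P[k]-\mb J\preceq(1-\epsilon\min_ia_i[k])\mb I$.
\end{lemma}

\begin{proof}
Increasing a weight decreases $\mb P[k]$ in the order $\preceq$. We may therefore assume that all weights equal $a$. Then $\mb1$ and $\mb u$ are eigenvectors of $\mb P[k]-\mb J$, with eigenvalues $0$ and $1-2a$. On their orthogonal complement, it acts as $M-1$ copies of
\begin{equation}\label{block}
\begin{bmatrix}1-\epsilon-a&a\\a&1-a\end{bmatrix}.
\end{equation}
This block is positive definite by \eqref{range}. Its difference from $\mb I$ has positive trace and determinant $\epsilon a$. The two eigenvalues of that difference thus lie in $(0,1)$ and have product $\epsilon a$, so each exceeds $\epsilon a$.
\end{proof}

The next lemma follows the induction of \cite[Lemma 3.3]{doan} and \cite[Lemmas 9 and 10]{src}.

\begin{lemma}[Quantizer range]\label{inrange}
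In MSPDQ-FL, $\|\mb X[k+1]-\mb Q[k]\|\le\pi_k\hat a_k/2$ for all $k$. Thus every input lies in its interval.
\end{lemma}

\begin{proof}
Assume the claim for all indices below $k$. We have $\mb\Delta[0]=\mb0$, and Assumption 3 gives $\|\mb\Delta[m]\|\le\hat a_{m-1}\le2\hat a_m$ for $1\le m\le k$. By \eqref{dyn}, for $m<k$,
\[
\|\mb\Pi\mb X[m+1]\|\le(1-\epsilon)\|\mb\Pi\mb X[m]\|+(2\epsilon+\omega_k)\hat a_m .
\]
Now use $\mb\Pi\mb X[0]=\mb0$, $\hat a_{k-1-n}\le(n+2)\hat a_k$ and $\sum_{n\ge0}(n+2)(1-\epsilon)^n=(1+\epsilon)/\epsilon^2$. They give $\|\mb\Pi\mb X[k]\|\le(2\epsilon+\omega_k)(1+\epsilon)\hat a_k/\epsilon^2$. By \eqref{dyn} again,
\begin{align*}
&\|\mb X[k+1]-\mb Q[k]\|\\
&\quad\le(1+\epsilon)\|\mb\Delta[k]\|+\epsilon\|\mb\Pi\mb X[k]\|+\omega_k\hat a_k\\
&\quad\le\big(4(1+\epsilon)+(2+1/\epsilon)\omega_k\big)\hat a_k\le\pi_k\hat a_k/2 .\qedhere
\end{align*}
\end{proof}

Given the past, the rows $\bm\delta_j[k]$ of $\mb\Delta[k]$ are therefore independent and centered. Unbiased rounding to a grid of spacing $z$ has variance at most $z^2/4$. Here $z\le\tilde\pi\gamma_{\max}/(k(l-1))$ and $2^B-1\le2(l-1)$. So for $k\ge1$,
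\begin{equation}\label{qvar}
\E\big[\|\bm\delta_j[k]\|^2\,\big|\,\text{past}\big]\le4MD_3/k^2 .
\end{equation}

The following lemma adapts the classical fact that power iteration with a positive semidefinite matrix increases the Rayleigh quotient.

\begin{lemma}[Weights of earlier errors]\label{back}
In MSPDQ-FL, $\sum_{k=1}^{K-1}\|\mb h_k\|^2/k^2\le16\|\mb v_0\|^2/\epsilon^2$.
\end{lemma}

\begin{proof}
Let $\theta=2\gamma_{\max}$, so that $1-\theta>\epsilon/2$ by \eqref{range}. Write $\mb P[k]=\mb I-\mb S-\mb\Lambda/(k+1)$, where $\mb S=\mathrm{diag}(\epsilon\mb\Pi,\mb0)$ and $\mb0\preceq\mb\Lambda\preceq\theta\mb I$. Put $c_k=1-\theta/(k+1)$. The matrices
\[
\mb H_k=\mb P[k]-c_k\mb I=\frac{\theta\mb I-\mb\Lambda}{k+1}-\mb S
\]
decrease with $k$. We claim that $\mb v_{k+1}^\top\mb H_k\mb v_{k+1}\ge0$ for $0\le k<K$. For $k=K-1$ this follows from $\mb S\mb u=\mb0$. By Lemma \ref{gap}, $\mb P[k]\mb H_k\mb P[k]-c_k^2\mb H_k=(\mb P[k]+c_k\mb I)\mb H_k^2\succeq\mb0$. The claim therefore passes from $k$ to $k-1$:
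\[
\mb v_k^\top\mb H_{k-1}\mb v_k\ge\mb v_k^\top\mb H_k\mb v_k\ge c_k^2\,\mb v_{k+1}^\top\mb H_k\mb v_{k+1}.
\]

With the first expression for $\mb H_k$, the claim gives $\|\mb v_k\|\ge c_k\|\mb v_{k+1}\|$. Since $c_k\ge(k/(k+1))^\theta$ by Bernoulli's inequality,
\begin{equation}\label{grow}
\|\mb v_k\|\le k^\theta\|\mb v_0\|/(1-\theta),\qquad1\le k\le K .
\end{equation}
With the second expression, it gives $\|\mb h_k\|^2=\epsilon\,\mb v_{k+1}^\top\mb S\mb v_{k+1}\le\epsilon\|\mb v_{k+1}\|^2/(k+1)$. Using $k\ge(k+1)/2$, we bound the sum by
\[
\frac{4\epsilon\|\mb v_0\|^2}{(1-\theta)^2}\sum_{n\ge2}n^{2\theta-3}\le\frac{2\epsilon\|\mb v_0\|^2}{(1-\theta)^3}\le\frac{16\|\mb v_0\|^2}{\epsilon^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Aggregation]\label{agg}
After a step of rate $\eta_t$,
\[
\E\|\w^+-\w^*\|^2\le\E\|\mb r-\w^*\|^2+5\eta_t^2(D_2+D_3).
\]
\end{lemma}

\begin{proof}
Let $\mb e=\w^+-\mb r$. By \eqref{init} and \eqref{stack}, the rows of $\mb Z[k]$ have average $\mb r$ for every $k$. Hence $\mb e=\mb Z[K]^\top\mb u+\mb\Delta[K]^\top\mb1/M$. Also, \eqref{stack} gives $\mb Z[k+1]^\top\mb v_{k+1}=\mb Z[k]^\top\mb v_k-\mb\Delta[k]^\top\mb h_k$. Summing over $k$,
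\begin{equation}\label{id}
\mb e=\mb Z[0]^\top\mb v_0-\sum_{k=1}^{K-1}\mb\Delta[k]^\top\mb h_k+\frac1M\mb\Delta[K]^\top\mb1 .
\end{equation}

\emph{Mean square.} The terms of \eqref{id} are orthogonal in $L^2$, because each $\mb\Delta[k]$ is centered given the past. By \eqref{init}, a visible row of $\mb Z[0]$ has mean square at most $2W^2$, and an invisible row at most $10W^2$. So \eqref{v0}, \eqref{qvar}, Lemma \ref{back} and, in MSPDQ-FL, $K\ge1/\eta_t$ give
\[
\E\|\mb e\|^2\le\rho_t^2\big(6W^2+32D_3/\epsilon^2\big)+4\eta_t^2D_3 .
\]

\emph{Bias.} Let $\mathcal F$ contain everything before the draw of the $\bm\xi_j$. Since $\mb1^\top\mb v_0=0$,
\[
\mb b:=\E[\mb e\mid\mathcal F]=\big(\E[\mb Z[0]\mid\mathcal F]-\mb1\w^\top\big)^\top\mb v_0 .
\]
The client indices in \eqref{init} are independent of the training. By \eqref{drift}, each visible row of the matrix in parentheses therefore has mean square at most $4E^2\eta_t^2G$. Each invisible row has at most nine times that. Thus $\E\|\mb b\|^2\le20\rho_t^2\eta_t^2E^2G$. Put $R=W+\|\w^*\|$, so that $\|\mb r-\w^*\|\le R$. Then
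\[
2\E\langle\mb e,\mb r-\w^*\rangle\le2R\,\E\|\mb b\|\le\frac{20}{M}\eta_t^2E^2G+M\rho_t^2R^2 .
\]

Now add the two estimates. We have $6W^2+MR^2+32D_3/\epsilon^2\le8\kappa^2W^2$ and $\kappa\rho_t\le C\eta_t$. Hence $\E\|\w^+-\w^*\|^2-\E\|\mb r-\w^*\|^2$ is at most
\[
\eta_t^2\big(8C^2W^2+20E^2G/M+4D_3\big).
\]
This proves the lemma, since $(2\epsilon^2-4\epsilon+8)/3\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
After an aggregation, every local model is reset to $\w^+$. Put $D=6(D_2+D_3)$. By Lemmas \ref{sgd} and \ref{agg}, a step of rate $\eta_t$, together with the aggregation if one follows, takes $V$ to at most $(1-\mu\eta_t)V+\eta_t^2D$.

We finish with the standard induction, as in \cite{li}. Let $\nu=4D/\mu^2+(\vartheta+1)V_0$ and $n=\vartheta+t$. If $V\le\nu/n$ before a step of rate $\eta_t$, then afterward
\[
V\le\Big(1-\frac2n\Big)\frac\nu n+\frac{\nu}{n^2}\le\frac{\nu}{n+1}.
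\]
The hypothesis holds before the first step. It then holds before the next one, whether that has rate $\eta_t$ or $\eta_{t+1}$. Under either clock, Jensen's inequality gives $\E\|\overline\w_t-\w^*\|^2\le\nu/(\vartheta+t)$. By smoothness and $\vartheta+1\le8L/\mu+E$,
\begin{align*}
\E F(\overline\w_t)-F^*&\le\frac{L\nu}{2(\vartheta+t)}\\
&\le\frac{L}{\mu(\vartheta+t)}\Big(\frac{12(D_2+D_3)}{\mu}+\frac{8L+\mu E}{2}V_0\Big),
\end{align*}
which implies \eqref{bound}.
\end{proof}

\end{document}
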